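# Read-Twice Formulas Are Predictable with Queries after the Challenge

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin and Kharitonov showed, under cryptographic assumptions, that membership queries do not suffice to predict boolean formulas in which each variable occurs at most three times. They also stated that this remains true if queries may follow the challenge, provided the challenge itself is not queried. We show that in this second model three cannot be lowered to two: read-twice formulas over AND, OR and NOT, of any depth and with any signs, are predictable in polynomial time. The reason is that the value of such a formula at a point is the sign of a constant-degree polynomial in the point and the values at its neighbors.

We also obtain an unconditional lower bound in the usual model. Consider a prediction-preserving reduction from general formulas to read-twice formulas that, like theirs, answers queries outside the image of its example map without consulting the target. Any such reduction must expand $n$-bit examples to length $2^{\Omega(n)}$.

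# 1 Introduction

We consider how often a formula must read its variables before it becomes hard to learn. A learner receives classified examples from an unknown distribution, may ask membership queries, and must then classify a fresh example, the *challenge*.

Read-once formulas are polynomially predictable in this setting [3], although under cryptographic assumptions they are not predictable without queries [11, 12]. Angluin and Kharitonov [4] reduced general formulas to read-thrice formulas. Their reduction replaces each variable by many copies. One occurrence of each copy evaluates the formula, and two more check that the copies agree. It applies even to conjunctions of three read-once formulas, and they asked about conjunctions of two.

Read-twice DNF formulas are learnable with queries [1, 8, 15]. For read-twice formulas of arbitrary depth, the best published bound we know is $2^{n^{1/2+o(1)}}$, which holds for all formulas of linear size and uses no queries [2]. Thus it has been possible that a more economical consistency check would extend the hardness results of [4] to two occurrences. We give two limits on such an improvement.

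First, Section 6 of [4] allows the learner to continue asking queries after it sees the challenge, excluding only the challenge itself, and reports that read-thrice formulas remain hard. We show that all read-twice formulas are polynomially predictable in this model. In particular, so are conjunctions of two read-once formulas. The algorithm queries only strings that differ in one bit from a training example or from the challenge. Assuming that factoring Blum integers is intractable, the boundary in this model therefore lies exactly between two and three occurrences.

Second, we return to the reducibility of [4], which is defined for queries that precede the challenge. We prove that reductions of the form used there, from general formulas to read-twice formulas, require examples of exponential length. No computational assumption is needed, and the maps of the reduction may be arbitrary. The bound remains superpolynomial if each example is allowed $2^{o(n/\log n)}$ different encodings.

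Both results follow from a structural theorem. Record with each example the values of the formula at its neighbors. For a read-twice formula, a nonempty set of positive records and a nonempty set of negative records never satisfy the same polynomial equations of degree five.

The proof starts from the classical fact that a minterm and a maxterm of a read-once formula meet exactly once (see [10]). The passage from the theorem to an algorithm uses the nested differences of Helmbold, Sloan and Warmuth [9], and the lower bound uses Forster's theorem on sign-rank [7]. Queries close to the *training* examples were studied by Awasthi, Feldman and Kanade [5].

We do not settle whether read-twice formulas are polynomially predictable when all queries must precede the challenge.

# 2 Preliminaries

### 2.1 Formulas

A *formula* is a binary tree with AND and OR gates at its internal nodes and literals at its leaves. Moving negations to the leaves does not change the number of occurrences of any variable. A formula is *read-$k$* if each variable occurs at most $k$ times, counting both signs. Constant functions count as read-twice. For a node $g$, we write $g(x)$ for the value of its subformula at $x$.

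As in [4], $\mathcal C_{BF}$ represents all formulas and $\mathcal C_{k\mu}$ represents the read-$k$ formulas. A formula over $n$ variables accepts only strings of length $n$.

The *neighbor* $x^i$ is obtained from $x$ by flipping bit $i$. Position $i$ is *sensitive* for $\phi$ at $x$ if $\phi(x^i)\ne\phi(x)$.

### 2.2 Prediction with late queries

A prediction algorithm receives bounds $s$ and $n$ on the size of the target and the length of the examples, and an accuracy $\epsilon$. It may request classified examples drawn independently from an unknown distribution, and it may ask membership queries. It requests one unclassified challenge from the same distribution and guesses its label.

With *late queries*, it may also ask membership queries after receiving the challenge, on any string other than the challenge. A class is *polynomially predictable with late queries* if such an algorithm runs in time polynomial in $s$, $n$ and $1/\epsilon$, and errs with probability at most $\epsilon$ for every target and distribution.

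### 2.3 Reductions

We recall the reducibility $\le_{pwm}$ of [4]. For fixed $s$ and $n$, a reduction has three maps.

1. A concept map takes each target $c$ of size at most $s$ to a concept $c'$.
2. An example map $f$ satisfies $c'(f(x))=c(x)$ for all $x$ of length at most $n$.
3. A query map $h$ takes each string $y$ either to a fixed answer, which must equal $c'(y)$, or to a string $x$ with $c'(y)=c(x)$.

The maps $f$ and $h$ do not depend on $c$. In [4] they must also be computable in polynomial time, and $c'$ must have polynomial size. Our lower bound uses only the three conditions above.

# 3 Views of a read-twice formula

A consistency check determines what happens when one bit of a legitimate example is altered. We record this information together with the example. For the applications it is convenient to allow a few blank entries, and to require only the entries that differ from the label to be correct.

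**Definition 1** An *$r$-view* of a formula $\phi$ over $n$ variables is a word

$$((x_1,c_1),\ldots,(x_n,c_n)),\qquad x_i\in\{0,1\},\quad c_i\in\{0,1,*\},$$

with the following properties.

1. At most $r$ of the entries $c_i$ are $*$.
2. If $c_i=1-\phi(x)$, then $i$ is sensitive at $x$.

Its *point* is $x$ and its *label* is $\phi(x)$. The *full view* at $x$ is the $0$-view with $c_i=\phi(x^i)$ for all $i$.

A *pattern of size $k$* prescribes the symbols of a word at $k$ positions. We identify a pattern with its indicator function; the empty pattern is the constant $1$. A *polynomial of degree at most $d$* is a real linear combination of patterns of size at most $d$. There are at most $(6n+1)^d$ such patterns, and the degree of a product is at most the sum of the degrees.

Now we can state the main theorem.

**Theorem 2** Let $\phi$ be a read-twice formula. Let $A_0$ and $A_1$ be nonempty sets of $r$-views of $\phi$, with labels $0$ and $1$ respectively. Then some polynomial of degree at most $2r+5$ vanishes identically on one of these sets but not on the other.

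The proof assumes that the two sets satisfy the same equations and walks down the formula. At each node it keeps two patterns, of size at most two each, that together make the node agree with the label. A step replaces one of the patterns, so their total size does not grow with the depth.

If the walk stops at an AND gate, we find a set of literals that are all false at one negative point. At every relevant positive point, between $1$ and $2r+3$ of them are true. This gives an equation that distinguishes the sets. The details, and all other proofs, are in Section 7.

**Lemma 3** Let $D=(6n+1)^{2r+5}$. There is a deterministic algorithm that predicts the labels of any sequence of $r$-views of an unknown read-twice formula over $n$ variables, being told each label after its prediction. It makes at most $D(D+1)/2$ mistakes and takes time polynomial in $D$ per view.

**Corollary 4** For every read-twice formula and every $r$, there is a polynomial of degree at most $4r+10$ that is positive on all $r$-views with label $1$ and negative on all $r$-views with label $0$.

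# 4 Late queries: two occurrences and three

A full view can be obtained without querying its point. Hence Lemma 3 applies to the challenge as well as to the training examples.

**Theorem 5** $\mathcal C_{2\mu}$ is polynomially predictable with late queries. The algorithm uses $O(n^{10}/\epsilon)$ classified examples and queries only neighbors of these examples and of the challenge.

Both Corollary 4 and, under a standard assumption, Theorem 5 fail at three occurrences, even without negations.

**Proposition 6**

1. For every $n$ that is a power of two, there is a monotone read-thrice formula over $2n^2$ variables whose labels on full views are not the signs of any polynomial of degree less than $n$.
2. If factoring Blum integers is intractable, then monotone read-thrice formulas are not polynomially predictable with late queries.

For read-thrice formulas with negations, the second statement is due to [4]. We include a proof for completeness. It uses their cyclic consistency check, made monotone in the manner of Berkowitz's slice functions [6].

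# 5 A lower bound for reductions

In the reductions described in [4], the query map returns $x$ only on the string $f(x)$, and it answers queries outside the image of $f$ directly. We allow somewhat more freedom.

Fix a reduction from $\mathcal C_{BF}$ to a class of formulas, with $s$ large enough to express the constants and the singletons over $\{0,1\}^n$. The image of the constant $1$ accepts every $f(x)$ with $x\in\{0,1\}^n$. These strings therefore have a common length $N$, which we call the *length* of the reduction.

**Definition 7** The reduction has *slack at most $r$* if for every $x\in\{0,1\}^n$ there is a string $y\in\{0,1\}^N$ such that $h(y)=x$ and $h(y^i)=x$ for at most $r$ positions $i$.

The reduction $\mathcal C_{BF}\le_{pwm}\mathcal C_{3\mu}$ of [4] has slack $0$ and length $ns$.

**Theorem 8** There is a polynomial $s(n)$ such that every reduction from $\mathcal C_{BF}$ to $\mathcal C_{2\mu}$ with parameters $s(n)$ and $n$, and with slack at most $r$, has length

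$$N\ \ge\ \tfrac18\,2^{\,n/(8r+21)}.$$

The same bound holds if $h$ maps at most $2^r$ strings of length $N$ to each $x\in\{0,1\}^n$.

In particular, slack $0$ forces exponential length, and a reduction of polynomial length would need slack $\Omega(n/\log n)$.

# 6 Additional remarks

One way to make queries useless, which motivates the signature construction of [4], is to arrange that tampering with a positive example produces a negative one. For read-twice formulas this also removes the hardness of prediction.

**Corollary 9** Read-twice formulas are polynomially predictable without any queries, under the promise that every positive example in the support of the distribution has only negative neighbors.

Theorem 8 does not exclude reductions of large slack. It shows that a polynomial reduction to read-twice formulas would have to work differently from the known reduction to read-thrice formulas. For some examples, every encoding would have to admit many one-bit changes that encode the same example.

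# 7 Proofs

### 7.1 Certificates

Suppose $g(x)=b$. A *$b$-certificate of $g$ at $x$* is a set of leaves, defined recursively.

- A leaf is its own certificate.
- A $1$-certificate of an AND gate, or a $0$-certificate of an OR gate, is the union of such certificates for both children.
- A $1$-certificate of an OR gate, or a $0$-certificate of an AND gate, is such a certificate for one child with that value.

Two leaves *meet* at their least common ancestor. The following facts are immediate by induction.

**(C1)** The leaves of a $b$-certificate of $g$ at $x$ have value $b$ at $x$. Moreover, $g$ has value $b$ at every point where all these leaves have value $b$.

**(C2)** Distinct leaves of a $1$-certificate meet at an AND gate. Distinct leaves of a $0$-certificate meet at an OR gate.

**(C3)** If a $b$-certificate of the root at $x$ contains a leaf of the subformula $g$, then $g(x)=b$.

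From (C1) we also have:

**(C4)** If $i$ is sensitive at $x$, then every certificate of the root at $x$ contains an occurrence of variable $i$.

### 7.2 The main theorem

*Proof of Theorem 2.* Assume to the contrary that a polynomial of degree at most $2r+5$ vanishes on $A_0$ if and only if it vanishes on $A_1$. In particular, a pattern of size at most five that is matched in one set is also matched in the other. We refer to this as *transfer*.

Call a node $g$ *anchored* if there are patterns $\pi_0$ and $\pi_1$, each of size at most two, such that

1. some view in $A_0\cup A_1$ matches both patterns, and
2. for $b=0,1$, the node $g$ has value $b$ at the point of every view in $A_b$ that matches $\pi_b$.

The root is anchored by two empty patterns. Choose an anchored node $g$ that has no anchored child, and fix its patterns. By transfer, some view $v\in A_0$ matches both. Let $x$ be its point, so that $g(x)=0$.

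If $g$ is a leaf, then $\pi_0\pi_1(1-g)$ has degree at most five. It vanishes on $A_1$ and is nonzero at $v$, a contradiction.

Otherwise we may assume that $g$ is an AND gate. Indeed, we can negate $\phi$ by De Morgan's laws and complement all nonblank entries $c_i$. This exchanges the two gate types and the two labels, and preserves all our assumptions.

Let $g'$ be a child of $g$ with $g'(x)=0$. Every view in $A_1$ that matches $\pi_1$ has $g'=1$. Since $v$ matches $\pi_1$ and $g'$ is not anchored, we have:

> $(\dagger)$ If $v$ matches a pattern of size at most two, then some view in $A_0$ matches that pattern and has $g'=1$.

Fix a $0$-certificate of $g'$ at $x$, and let $J$ be the set of variables occurring in it. For each $i\in J$, choose an occurrence $\lambda_i$ of variable $i$ in this certificate. Let $\mu_i$ be the other occurrence of that variable in $\phi$, if there is one. Call $i$ *opposed* if $\mu_i$ exists and has the opposite sign to $\lambda_i$, and *unate* otherwise.

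**Claim.** Let $w\in A_1$ match $\pi_1$, and let $y$ be its point. Then the set $\Delta=\{i\in J:y_i\ne x_i\}$ satisfies $1\le|\Delta|\le 2r+3$.

Since $g'(y)=1$, the set $\Delta$ is nonempty by (C1). For each $i\in\Delta$, the leaf $\lambda_i$ is false at $x$ and true at $y$.

Let $M$ be a $1$-certificate of the root at $y$. By (C2), at most one of the leaves $\lambda_i$ belongs to $M$. Remove its index from $\Delta$, and also remove the at most $2r$ indices that are blank in $v$ or $w$. It suffices to show that at most one unate index and at most one opposed index remain. We write $c_i(v)$ and $c_i(w)$ for the entries of the two views.

*Unate indices.* Let $i$ be a remaining unate index. We first show that

$$c_i(w)=0\quad\text{and}\quad c_i(v)=1.$$

If $c_i(w)=1$, transfer gives a negative view with symbol $(y_i,1)$ at position $i$. Flipping bit $i$ of its point then raises the value of $\phi$ while changing every occurrence of that variable from true to false. This is impossible, since a formula is monotone in its leaves. If $c_i(v)=0$, transfer gives a positive view with symbol $(x_i,0)$. Flipping bit $i$ then lowers the value of $\phi$ while changing every occurrence from false to true, which is also impossible.

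Thus $i$ is sensitive at $y$. Since $\lambda_i\notin M$, (C4) shows that $\mu_i$ exists and belongs to $M$.

Suppose two unate indices $i,j$ remain. Then $\mu_i$ and $\mu_j$ meet at an AND gate. Consider any view in $A_0$ that agrees with $v$ at positions $i$ and $j$. Both positions are sensitive at its point, so a $0$-certificate of the root there contains an occurrence of each variable. By (C2) it cannot contain both $\mu_i$ and $\mu_j$. It therefore contains $\lambda_i$ or $\lambda_j$, and (C3) gives $g'=0$. This contradicts $(\dagger)$.

*Opposed indices.* Let $i$ be a remaining opposed index. This time we show that

$$c_i(w)=1\quad\text{and}\quad c_i(v)=0.$$

If $c_i(w)=0$, then $M$ contains an occurrence of variable $i$ by (C4). The only occurrence true at $y$ is $\lambda_i$, and $\lambda_i\notin M$, so this is impossible. If $c_i(v)=1$, consider any view in $A_0$ with symbol $(x_i,1)$ at position $i$. A $0$-certificate of the root at its point contains the only false occurrence of variable $i$, namely $\lambda_i$. Hence $g'=0$ there by (C3), contradicting $(\dagger)$.

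Suppose two opposed indices $i,j$ remain. By transfer, some positive view agrees with $v$ at these positions. Both positions are sensitive at its point, where the true occurrences of the two variables are $\mu_i$ and $\mu_j$. By (C4) and (C2), these leaves meet at an AND gate.

Again by transfer, some negative view agrees with $w$ at these positions. Both positions are sensitive at its point, where the false occurrences are $\mu_i$ and $\mu_j$. So the same leaves meet at an OR gate. This contradiction proves the Claim.

Finally, for a view with point $y$, let $Z=|\{i\in J:y_i\ne x_i\}|$. This is a polynomial of degree at most one. By the Claim,

$$\pi_1\prod_{m=1}^{2r+3}(Z-m)$$

vanishes on $A_1$. It has degree at most $2r+5$, and it is nonzero at $v$, where $\pi_1=1$ and $Z=0$. This contradicts our assumption. Q.E.D.

### 7.3 Prediction

*Proof of Lemma 3.* For a view $w$, let $\Psi(w)$ be the vector of values of all patterns of size at most $2r+5$. It has at most $D$ coordinates, and it is nonzero because of the empty pattern.

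The algorithm keeps subspaces $V_1,V_2,\ldots$, initially zero. Put $b_j=j\bmod 2$. Given $w$, it proceeds as follows.

1. Find the least $j$ such that $\Psi(w)\notin V_j$.
2. Predict $1-b_j$.
3. If this is a mistake, add $\Psi(w)$ to the generators of $V_j$.

Every generator of $V_j$ comes from a view with label $b_j$. For $j>1$, it already belongs to $V_{j-1}$ when it is added. Hence $V_1\supseteq V_2\supseteq\cdots$ at all times.

If $V_j=V_{j+1}\ne0$, the two generating sets of views would be nonempty, would have opposite labels, and would satisfy the same equations of degree at most $2r+5$. Theorem 2 excludes this. Thus the dimensions decrease strictly until they reach zero. In particular, $V_{D+1}=0$ and the dimensions sum to at most $D(D+1)/2$.

Each mistake increases this sum by one. Each prediction requires only Gaussian elimination on at most $D+1$ sets of at most $D$ zero-one vectors. Q.E.D.

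*Proof of Corollary 4.* Repeatedly give the algorithm an $r$-view that it misclassifies. By Lemma 3, we reach subspaces that classify every $r$-view correctly. Let $q_j(w)$ be the squared distance from $\Psi(w)$ to $V_j$. It is a quadratic form in $\Psi(w)$, so it has degree at most $4r+10$. Set

$$P(w)=\sum_{j=1}^{D+1}(1-2b_j)\,\delta^j q_j(w).$$

There are finitely many views. Hence, for sufficiently small $\delta>0$, the sign of $P(w)$ is always that of its first nonzero term. That term is positive exactly when the algorithm predicts $1$. Q.E.D.

*Proof of Theorem 5.* First consider predicting a sequence of examples, with each label revealed after the prediction. Predict $0$ until a positive example appears; its length is the number of variables of the target. Thereafter predict $0$ on strings of other lengths. For a string of the correct length, query its neighbors and give its full view to the algorithm of Lemma 3, with $r=0$. This procedure makes at most $K=O(n^{10})$ mistakes on any sequence.

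Let $m=\lceil K/\epsilon\rceil$ and choose $t$ uniformly from $\{0,\ldots,m-1\}$. Run the procedure on $t$ random classified examples and then on the challenge. The probability of error is the expected fraction of mistakes in a run on $m$ independent examples, which is at most $K/m\le\epsilon$. The only late queries are neighbors of the challenge. Q.E.D.

*Proof of Corollary 9.* Use the same procedure, but set every $c_i=0$ without asking queries. At a positive example this is a $0$-view by the promise. At a negative example it is a $0$-view because no entry differs from the label. Q.E.D.

### 7.4 Three occurrences

*Proof of Proposition 6.* Let $\phi$ be a read-$m$ formula over $n$ variables. Introduce variables $p_{ij}$ and $q_{ij}$ for $i\le n$ and $j\le m$. Encode $x$ by the string $e(x)$ with $p_{ij}=x_i$ and $q_{ij}=1-x_i$.

Replace the $j$th occurrence of variable $i$ in $\phi$ by $p_{ij}$ if it is positive and by $q_{ij}$ if it is negative. This gives a monotone read-once formula $S$. With second indices taken cyclically, define

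$$A=\bigwedge_{i,j}(p_{ij}\vee q_{ij}),\qquad B=\bigvee_{i,j}(q_{ij}\wedge p_{i,j+1}),\qquad \psi=A\wedge(B\vee S).$$

The formula $\psi$ is monotone and read-thrice.

Suppose $A=1$ and $B=0$. Then $p_{ij}=0$ implies $q_{ij}=1$, which implies $p_{i,j+1}=0$. So for each $i$, either all $p_{ij}$ are $0$ and all $q_{ij}$ are $1$, or all $p_{ij}$ are $1$ and all $q_{ij}$ are $0$. Conversely, every encoding has $A=1$ and $B=0$. It follows that $\psi(e(x))=\phi(x)$, and that $\psi=A$ on every string that is not an encoding.

For part 1, take the usual formula for parity, which has $m=n$. Changing a $1$ of $e(x)$ to $0$ makes $\psi$ false, and changing a $0$ to $1$ makes it true. Hence each symbol of the full view at $e(x)$ depends on a single bit of $x$. A polynomial of degree $d$ with the correct signs on these views therefore gives an ordinary polynomial of degree at most $d$ whose sign computes parity. Minsky and Papert [13] proved that this requires $d\ge n$.

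For part 2, we use the theorem of Naor and Reingold [14]: if factoring Blum integers is intractable, there are pseudorandom functions $\{0,1\}^n\to\{0,1\}$ in $\mathrm{TC}^0$, and hence with formulas of polynomial size. Let $m$ bound this size. Suppose there is a polynomial time predictor with late queries. Given an oracle $F$, run the predictor with $\epsilon=1/4$ as follows.

1. Supply examples $(e(x),F(x))$ for independent uniform $x$.
2. Answer a query $e(x)$ with $F(x)$, and any other query with the value of $A$.
3. Supply the challenge $e(x^*)$ for a fresh uniform $x^*$, and accept if the prediction equals $F(x^*)$.

If $F$ is pseudorandom, the simulation is exact and we accept with probability at least $3/4$. If $F$ is uniformly random, no late query evaluates $F(x^*)$, and an earlier example or query does so with probability at most $\mathrm{poly}(n)/2^n$. We then accept with probability at most $1/2+o(1)$, contradicting pseudorandomness. Q.E.D.

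### 7.5 The lower bound

We use Forster's theorem [7]. If $H$ is an $a\times b$ matrix with entries $\pm1$ and spectral norm $\|H\|$, then every real matrix with the same signs has rank at least $\sqrt{ab}/\|H\|$.

*Proof of Theorem 8.* Choose $s(n)$ large enough to express the constants and every conjunction of at most $n+1$ affine equations over $\mathrm{GF}(2)$. Parity has formulas of quadratic size, so $s(n)$ is polynomial. We may assume $8N<2^n$, since otherwise the bound holds.

For each $x\in\{0,1\}^n$, fix a string $y_x$ as in Definition 7. Let $L(x)$ be the set of strings in $\{0,1\}^n\setminus\{x\}$ that $h$ returns on neighbors of $y_x$. Then $|L(x)|\le N$.

We first arrange that the queries in $L(x)$ have fixed answers for many $x$. Put $k=\lceil\log_2(2N)\rceil$, so that $k\le n$ and $2N\le2^k<4N$. Let $U$ be the solution set of $k$ independent uniformly random affine equations. Each point belongs to $U$ with probability $2^{-k}$, and these events are pairwise independent. Define

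$$G=\{x\in U:L(x)\cap U=\emptyset\}.$$

Then

$$\mathbb E|G|\ \ge\ 2^{n-k}(1-N2^{-k})\ \ge\ \frac{2^n}{8N}.$$

Fix $U$ for which $|G|\ge2^n/(8N)$.

For $u\in\{0,1\}^n$, consider the concept

$$C_u=\{x\in U:u\cdot x=1\pmod 2\}.$$

Let $\phi_u$ be its image under the reduction, considered on $\{0,1\}^N$. It is read-twice. (If the image has a different number of variables, then $\phi_u$ is the constant $0$.)

For $x\in G$, take the full view of $\phi_u$ at $y_x$, and blank each entry whose neighbor is mapped by $h$ to $x$. This gives an $r$-view $w_x$, and *the word $w_x$ does not depend on $u$*. Indeed, on each remaining neighbor, $h$ either gives a fixed answer or returns a string outside $U$, which every $C_u$ rejects. The label of $w_x$ for $\phi_u$ is $u\cdot x\bmod 2$.

By Corollary 4, for each $u$ there is a polynomial $P_u$ of degree at most $4r+10$ such that $P_u(w_x)$ has the sign of

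$$H_{u,x}=-(-1)^{u\cdot x}$$

for all $x\in G$. Every row of the matrix $(P_u(w_x))$ is a linear combination of the same patterns evaluated at the same words. Its rank is therefore at most $(8N)^{4r+10}$.

The columns of $H$ are orthogonal and have length $2^{n/2}$, so $\|H\|=2^{n/2}$. By Forster's theorem the rank is at least $\sqrt{|G|}$. Hence

$$\frac{2^n}{8N}\ \le\ |G|\ \le\ (8N)^{8r+20},$$

which is the stated bound.

For the last assertion, let $Y_x=\{y\in\{0,1\}^N:h(y)=x\}$ and suppose $|Y_x|\le2^r$. The images of the concepts $\emptyset$ and $\{x\}$ disagree at $f(x)$, which forces $h(f(x))=x$. So $Y_x$ is nonempty.

A nonempty subset of the cube in which every point has at least $t$ neighbors in the subset has at least $2^t$ points. This follows by induction on $t$, splitting the subset along a coordinate on which it is not constant. Thus some point of $Y_x$ has at most $r$ neighbors in $Y_x$, and the slack is at most $r$. Q.E.D.
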